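# The Approximation Threshold of Diversity-Based Feature Selection on Explicit Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection can be modeled as maximizing a submodular relevance function plus the sum of the pairwise distances between the selected features, where the distance is the normalized variation of information. The standard $1/2$-approximation treats this distance as an arbitrary metric, and so do the matching hardness results. In this paper, we ask what can be achieved when the distances really are computed from a dataset given as the input. Suppose that all features have the same entropy and that some $k$ of them have average distance $c<1$. We show that average distance $2c/(4-c)-\varepsilon$ can be reached in polynomial time, and that $2c/(4-c)+\varepsilon$ cannot, assuming Gap-ETH. Hence the optimal ratio is $2/(4-c)$, which rises from $1/2$ to $2/3$. For the minimum pairwise distance, the same threshold holds with no condition on the entropies. In particular, $1/2$ is the best worst-case ratio for the feature selection objective itself. The hardness proof rests on a fact of independent interest: every symmetric array of rationals in $[0,1/2]$ is the array of pairwise normalized mutual informations of some dataset.

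## 1 Introduction

Many filter methods look for features that are relevant to the labels and not redundant with each other. Ghadiri and Schmidt (2019), extending Zadeh et al. (2017), measure relevance by a monotone submodular function and non-redundancy by the sum of the distances
$$d(x,y)=1-\frac{I(x;y)}{H(x,y)}$$
between selected features. Their distributed method ends by running the $1/2$-approximation of Borodin et al. (2017). The only property of $d$ that their analysis uses is that it is a metric.

For arbitrary metrics, $1/2$ is optimal under standard assumptions. However, this does not settle the feature selection problem. There the input is a table, and the distances are determined by its columns. Special metrics can be much easier than general ones. For example, diversity maximization has an approximation scheme for Euclidean and Jaccard distances. It is therefore natural to ask: *does it help that the distances come from data?*

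We show that it does not help in the worst case, and that it helps by an exact amount when the optimum is large. The answer is described by the function
$$\sigma(c)=\frac{2c}{4-c}.$$

### Our Contributions

- We show that pairwise mutual informations can be prescribed arbitrarily, as long as none exceeds half of the entropy of a feature. The constant one half is optimal.
- Assuming Gap-ETH, we show that no polynomial-time algorithm finds $k$ features of average distance $\sigma(c)+\varepsilon$, even if some $k$ features have all pairwise distances at least $c$. This holds for datasets with very few samples and with uniformly distributed features. It follows that the objective of Ghadiri and Schmidt has no $(1/2+\varepsilon)$-approximation.
- We give two matching algorithms. Local search reaches $\sigma(c)-5/k$ for the average distance when the features have equal entropy, as they do after equal-frequency discretization. A sweep in order of entropy reaches $\sigma(c)$ for the minimum distance on every dataset. Both beat the general metric guarantee $c/2$ for every fixed $c>0$ and large $k$.

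Section 2 discusses earlier work. Section 3 defines the problem and the algorithms. Section 4 states the results and derives the main theorem from two lemmas. The remaining proofs are in the appendices.

## 2 Related Work

Our question connects three lines of research.

### Diversity Maximization and Feature Selection

In general metrics, the ratio $1/2$ is achievable for the minimum distance (Ravi et al., 1994), for the sum of distances (Hassin et al., 1997), and for that sum plus a monotone submodular function (Borodin et al., 2017). Local search was analyzed by Abbassi et al. (2013) and Borodin et al. (2017). Cevallos et al. (2017) showed that it gives an approximation scheme for distances of negative type. Our local search is the usual one, and only its analysis is new.

Pairwise mutual information is also the redundancy term of mRMR (Peng et al., 2005). Chen et al. (2021) proved hardness for a different criterion, the joint mutual information between the selected features and the label.

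### Geometry of Information Distances

Rajski (1961) proved that $d$ is a metric. Jakobsen (2013) showed that mutual information matrices need not be positive semidefinite. Hutter (2025) asked which metrics embed, up to scale, in the unnormalized algorithmic information distance. He embedded finite subsets of $\ell_1$ and all five-point metrics. Hou (2026) studied further cases, including complete bipartite graphs.

Our Theorem 1 prescribes an arbitrary pattern on any number of features. It uses operators that commute or anticommute according to a graph, a standard variant of the construction of Jordan and Wigner (1928). Applebaum and Arkis (2018) found a related phenomenon in cryptography, where very long secrets allow arbitrary predicates at constant rate.

### Hardness of Finding Dense Subgraphs

Hardness in general metrics comes from the densest $k$-subgraph problem, by giving edges length 2 and non-edges length 1. Braverman et al. (2017) and Manurangsi (2017) proved hardness for that problem using graphs of partial assignments. We borrow this graph, and also Manurangsi's idea of bounding bicliques through the literals that occur on each side.

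These results cannot be used directly, because Theorem 1 needs doubly exponentially many samples to realize a graph. Instead, we realize one graph of constant size and let each sample test a few random variables. This requires a soundness proof that tolerates approximate consistency. An assumption stronger than $\mathrm P\ne\mathrm{NP}$ is to be expected, since the sum of distances has a quasi-polynomial approximation scheme (Abboud et al., 2022).

## 3 Problem Formulation

A *dataset* is a table whose rows are samples and whose columns are features and labels. Each column is a random variable under the uniform distribution on the rows. Let $U$ be the set of features, none of which is constant. The dataset is *balanced* if all features have the same entropy. It is *$q$-uniform* if every feature takes each of $q$ values equally often.

Let $MI(x,y)=I(x;y)/\sqrt{H(x)H(y)}$. For a set $S$ of $k\ge2$ features, define
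$$D(S)=\sum_{\{x,y\}\subseteq S}d(x,y),\qquad \operatorname{avg}(S)=D(S)\Big/\binom k2,\qquad f(S)=g(S)+D(S),$$
where $g$ is non-negative, monotone and submodular. In the *feature selection objective* of Ghadiri and Schmidt, $g(S)$ is a multiple of the sum, over the labels, of the $p$ largest values of $MI$ between the label and a member of $S$.

We also use a second normalization. Let $V(x,y)=H(x|y)+H(y|x)$, which satisfies the triangle inequality, and let
$$v(x,y)=\frac{V(x,y)}{H(x)+H(y)},\qquad \psi(t)=\frac{2t}{1+t}.$$
The function $\psi$ is increasing, concave and 2-Lipschitz for $t\ge0$. Direct calculation gives
$$d=\psi(v),\qquad \sigma(\psi(b))=\psi(b/2).\tag{1}$$
On a balanced dataset with common entropy $H$, we have $v(x,y)=1-MI(x,y)=H(x,y)/H-1$.

Our hardness assumption is Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It states that for some $\delta_0,\gamma_0>0$, no $O(2^{\delta_0m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\gamma_0m$ clauses.

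By the linear-size gap-preserving reduction of Papadimitriou and Yannakakis (1991), each variable may be assumed to occur in a bounded number of clauses. A constant fraction of the falsified clauses can then be chosen to share no variables. This gives the form that we use.

**Hypothesis (Gap-ETH).** *There are $\delta,\gamma\in(0,1)$ such that no $O(e^{\delta N})$-time algorithm distinguishes satisfiable 3-CNF formulas on $N$ variables from* far *ones. A formula is far if every assignment falsifies at least $\gamma N$ clauses that have pairwise disjoint sets of variables.*

We analyze the following two algorithms.

> **Algorithm 1: LocalSearch**
> **Input:** Features $U$, objective $f$, number $k$.
> 1. Let $S$ be any set of $k$ features.
> 2. While some $x\in S$ and $o\notin S$ have $f(S-x+o)>f(S)+1$, replace $x$ by $o$.
> 3. Return $S$.

> **Algorithm 2: EntropySweep**
> **Input:** Features $U$, number $k$.
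> 1. Sort $U$ by non-decreasing entropy.
> 2. For each value $t$ that occurs as a distance, scan $U$ and keep each feature whose distance to all features kept earlier in this scan is at least $t$.
> 3. Return $k$ kept features for the largest $t$ that keeps at least $k$.

Algorithm 1 makes at most $\max_{|S|=k}f(S)$ swaps. This is $O(k^2)$ when $g=0$, or when $g$ is scaled to the range of $D$ as in Ghadiri and Schmidt. It does not need exact logarithms: one can compute gains to within $1/4$ and swap when the computed gain exceeds $3/4$, which at most doubles this bound.

## 4 Theoretical Results

Our hard instances are built from the following theorem, proved in Appendix A.

**Theorem 1.** *Let $m_{ij}=m_{ji}\in[0,1/2]$ be rational numbers, for distinct $i,j\in[n]$. There is a $q$-uniform dataset, with $q$ a power of 3, whose features satisfy $MI(X_i,X_j)=m_{ij}$ for all $i\ne j$. The constant $1/2$ cannot be increased.*

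Our main result is the following limit on all efficient algorithms.

**Theorem 2.** *Assume Gap-ETH. Let $0<c<1$, $\varepsilon_0>0$ and $\alpha\ge1$. There is a constant $q$ such that, given $k$ and a $q$-uniform dataset, no algorithm running in time $O((\text{input size})^\alpha)$ distinguishes the following cases.*

- *Some $k$ features have all pairwise distances at least $c$.*
- *Every set $S$ of $k$ features has $\operatorname{avg}(S)<\sigma(c)+\varepsilon_0$.*

*This holds even when the number of samples is polylogarithmic in the number of features.*

**Corollary 1.** *Assume Gap-ETH. For every $\varepsilon>0$, the feature selection objective has no polynomial-time $(1/2+\varepsilon)$-approximation. This holds for every $p$ and every weight on the relevance term, with one binary label.*

The next two theorems, proved in Appendix C, show that $\sigma$ is the exact threshold.

**Theorem 3.** *Let $S$ be the output of Algorithm 1 on a balanced dataset, and let $O$ be any set of $k$ features.*

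*(a) If $g=0$, then $\operatorname{avg}(S)\ge\sigma(\operatorname{avg}(O))-5/k$.*

*(b) For any $g$, with $c_0=2D(O)/k^2$,*
$$f(S)\ge\frac12\,g(O)+\frac{2}{2+\sqrt{4-3c_0}}\,D(O)-k.$$

For $k<5/\varepsilon$ we can try all sets, so part (a) gives $\sigma(c)-\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. The coefficient of $D(O)$ in part (b) also rises from $1/2$ to $2/3$. We do not claim that it is optimal between these endpoints.

**Theorem 4.** *On any dataset, if some $k$ features have all pairwise distances at least $c$, then Algorithm 2 returns $k$ features with all pairwise distances at least $\sigma(c)$.*

Theorem 2 follows from two lemmas about a dataset built from a formula. To state them, fix a rational $b\in(0,1]$, an error $\varepsilon\in(0,1)$ and a density $\rho\in(0,1/2]$. Let $\operatorname{ent}$ be the binary entropy function in nats. Choose the following constants, in this order.

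1. Choose $\theta\in(0,1)$ with $2\theta^3+12\theta+12\theta\ln(1/\theta)<\gamma\rho^3$, and put $\xi=\theta^3$.
2. Choose $\eta\in(0,1/2)$ with $\operatorname{ent}(\eta)\le\xi/2$.
3. Choose an integer $r\ge1/(\varepsilon\xi)$ with $(1-\eta)^r\le\varepsilon$.

Call two strings over $\{0,1,*\}$ *compatible* if there is no position where one has 0 and the other has 1. Theorem 1 gives features indexed by $\{0,1,*\}^r$ with $v=1$ for distinct compatible strings and $v=1/2$ for incompatible strings. Concatenate many independent copies of this family. Then append to every feature the same independent uniform string, making up a fraction $1-b$ of its length.

We obtain variables $Y_\tau$ on a finite uniform space $\Omega$. Each is uniform on $\mathbb F_3^M$, where $M\ge2r/\varepsilon$ is a constant, and
$$v(Y_\tau,Y_{\tau'})=\begin{cases}0&\text{if }\tau=\tau',\\ b&\text{if }\tau\ne\tau'\text{ are compatible},\\ b/2&\text{otherwise.}\end{cases}\tag{2}$$

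Now let $\Phi$ be a 3-CNF formula on $N$ variables, and let $\ell=\lfloor(N+1)\rho\rfloor$. A partial assignment $x\in\{0,1,*\}^N$ is *legal* if there is no clause whose literals it sets all to false. Let $\mathcal X$ be the set of legal partial assignments that assign exactly $\ell$ variables.

The dataset has a row for each pair $(J,\omega)\in[N]^r\times\Omega$ and a feature $X_x$ for each $x\in\mathcal X$. Writing $x_J=(x_{J_1},\dots,x_{J_r})$, we set
$$X_x(J,\omega)=Y_{x_J}(\omega),\qquad k=\left\lceil e^{-\xi N/2}\binom N\ell\right\rceil.$$
Each feature is uniform for every fixed $J$, so the dataset is $3^M$-uniform. The following lemmas are proved in Appendix B.

**Lemma 1.** *If $\Phi$ is satisfiable, then some $k$ features have $v\ge b-\varepsilon$ on all pairs.*

**Lemma 2.** *If $\Phi$ is far and $N$ is large enough, then in every set of $k$ features the average of $v$ over pairs is at most $b/2+2\varepsilon$.*

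**Proof of Theorem 2.** Let $b_0=\psi^{-1}(c)<1$. Take a positive $\varepsilon<\varepsilon_0/6$ with $b_0+2\varepsilon\le1$, and a rational $b\in[b_0+\varepsilon,b_0+2\varepsilon]$. Take $\rho$ so small that $\alpha(\operatorname{ent}(\rho)+\rho)<\delta$. Build the dataset above, so that $q=3^M$. If $|\mathcal X|<k$, then $\Phi$ is unsatisfiable by Lemma 1, and we reject it.

If $\Phi$ is satisfiable, Lemma 1 gives $k$ features at pairwise distance at least $\psi(b_0)=c$. If $\Phi$ is far, then Lemma 2, the concavity of $\psi$ and (1) give
$$\operatorname{avg}(S)\le\psi(b_0/2+3\varepsilon)\le\sigma(c)+6\varepsilon<\sigma(c)+\varepsilon_0$$
for every set $S$ of $k$ features.

The dataset has $O(N^r)$ rows and is built in time $2^\ell\binom N\ell N^{O(1)}\le e^{(\operatorname{ent}(\rho)+\rho+o(1))N}$. An algorithm with exponent $\alpha$ would therefore contradict Gap-ETH. Finally, $\xi<\rho^3<\operatorname{ent}(\rho)$, so $|\mathcal X|\ge k=e^{\Omega(N)}$. Hence the number of rows is polylogarithmic in $|\mathcal X|$. $\square$

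**Proof of Corollary 1.** Duplicate every row, and give the two copies the labels 0 and 1. Distances do not change, and the label is independent of every feature. Hence $g=0$ and $f=D$. Choose $c$ and then $\varepsilon_0$ so small that $(\sigma(c)+2\varepsilon_0)/c<1/2+\varepsilon$. Running the approximation algorithm and evaluating its output would then distinguish the two cases of Theorem 2, with an exponent independent of $q$. $\square$

The lemmas also apply to the redundancy term of mRMR. With $b=1$, they show that it is hard to tell whether some $k$ features have $MI\le\varepsilon$ on all pairs, or every $k$ features have average $MI$ at least $1/2-2\varepsilon$. So under Gap-ETH, minimizing the average mutual information between distinct selected features has no constant factor approximation.

## 5 Conclusion

We determined how much diversity-based feature selection gains from the fact that its distances come from a dataset. Under Gap-ETH, the worst-case ratio remains exactly $1/2$. As a function of the optimum $c$, the ratio is exactly $2/(4-c)$, both for the average distance on balanced datasets and for the minimum distance on all datasets.

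Two questions remain. For the average distance with unequal entropies, we only know that the threshold lies between $c/2$ and $\sigma(c)$. Also, the alphabet in Theorem 2 grows very quickly with the exponent $\alpha$, and we have not determined how quickly it must grow.

## Appendix A

**Proof of Theorem 1.** We measure entropy in base 3. Given a graph on $[n]$, we first obtain $MI=0$ on its edges and $MI=1/2$ on its non-edges.

The samples are all functions $\omega:\mathbb F_2^n\to\mathbb F_3$. They form a vector space of dimension $2^n$. Define linear operators on it by
$$(P_i\omega)(z)=s_i(z)\,\omega(z+e_i),\qquad s_i(z)=(-1)^{\sum_{j<i,\ j\sim i}z_j}.$$
Since $s_i$ does not depend on $z_i$, we have $P_i^2=\mathrm{Id}$. For $j<i$, the sign $s_j$ does not depend on $z_i$, while flipping $z_j$ changes $s_i$ exactly when $j\sim i$. Hence $P_i$ and $P_j$ anticommute on edges and commute on non-edges.

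Let $X_i=(\mathrm{Id}+P_i)\omega$ and $W_i=\ker(\mathrm{Id}+P_i)$. Membership in $W_i$ imposes one equation on each pair $\{z,z+e_i\}$. So $X_i$ is uniform on a space of dimension $2^{n-1}$, which we identify with $\mathbb F_3^{2^{n-1}}$. Moreover,
$$I(X_i;X_j)=2\cdot2^{n-1}-\bigl(2^n-\dim(W_i\cap W_j)\bigr)=\dim(W_i\cap W_j).$$

Suppose that $i\sim j$ and $\omega\in W_i\cap W_j$. Then $\omega=P_iP_j\omega=-P_jP_i\omega=-\omega$, so $\omega=0$. Hence $MI=0$.

Suppose that $i\not\sim j$. The equations for $W_i\cap W_j$ split over the $2^{n-2}$ cosets of $\{0,e_i,e_j,e_i+e_j\}$. On the coset of $z$, a solution is determined by its value at $z$. Since the operators commute, $(\mathrm{Id}-P_i)(\mathrm{Id}-P_j)\mathbf 1_z$ is a solution, and its value at $z$ is 1. So the dimension is $2^{n-2}$, and $MI=1/2$.

For a general array, choose a positive integer $t$ such that every $2tm_{ij}$ is an integer. For $h=1,\dots,t$, apply the construction independently to the graph in which $i\sim j$ exactly when $h>2tm_{ij}$, and concatenate the results. Entropies and mutual informations add, so $MI(X_i,X_j)=\frac1t\cdot2tm_{ij}\cdot\frac12=m_{ij}$.

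Finally, if $I(X_2;X_3)=0$, then $I(X_1;X_2)+I(X_1;X_3)\le I(X_1;X_2,X_3)\le H(X_1)$. So $m_{23}=0$ and $m_{12}=m_{13}>1/2$ is impossible in a balanced dataset. $\square$

## Appendix B

We first compare the dataset with (2). For $x,y\in\mathcal X$, the pair $T=(x_J,y_J)$ is independent of $\omega$ and has entropy at most $2r$ in base 3. Therefore
$$H(X_x,X_y\mid T)=M\bigl(1+\mathbb E_J\,v(Y_{x_J},Y_{y_J})\bigr),$$
and removing the conditioning adds between $0$ and $2r\le\varepsilon M$. Hence
$$0\le v(X_x,X_y)-\mathbb E_J\,v(Y_{x_J},Y_{y_J})\le\varepsilon.\tag{3}$$

**Proof of Lemma 1.** A Hamming ball of radius $\eta N$ in $\{0,1\}^N$ has at most $e^{\operatorname{ent}(\eta)N}\le e^{\xi N/2}$ points. So we can greedily choose $k$ subsets of $[N]$ of size $\ell$ whose pairwise symmetric differences exceed $\eta N$. Restrict a satisfying assignment to each of them.

These restrictions belong to $\mathcal X$. For any two of them, $x_J$ and $y_J$ are always compatible, and they are equal with probability at most $(1-\eta)^r\le\varepsilon$. By (2) and (3), $v(X_x,X_y)\ge b(1-\varepsilon)\ge b-\varepsilon$. $\square$

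Let $\operatorname{conf}(x,y)$ be the fraction of the $N$ variables to which $x$ and $y$ give opposite values. For sets $P$ and $Q$, let $\operatorname{conf}(P,Q)$ be its average over $P\times Q$. Lemma 2 rests on the following claim, which we prove afterwards.

**Claim 1.** *Let $\Phi$ be far and let $N$ be large enough. If $P,Q\subseteq\mathcal X$ both have size at least $e^{-\xi N}\binom N\ell$, then $\operatorname{conf}(P,Q)>\xi$.*

**Proof of Lemma 2.** Let $S\subseteq\mathcal X$ have size $k$. The strings $x_J$ and $y_J$ are compatible with probability $\kappa(x,y)=(1-\operatorname{conf}(x,y))^r$. By (2) and (3),
$$v(X_x,X_y)\le b/2+\kappa(x,y)/2+\varepsilon.$$
Draw $x$ and $y$ independently and uniformly from $S$. It suffices to show that $\mathbb E\,\kappa(x,y)\le2\varepsilon$, because discarding the pairs $x=y$, where $\kappa=1$, cannot raise the average.

Suppose that $\mathbb E\,\kappa(x,y)>2\varepsilon$. Since $t(1-t)^r\le1/r$ on $[0,1]$,
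$$\mathbb E_{J,x,y}\left[\mathbf 1\{x_J,y_J\text{ compatible}\}\left(1-\frac{\operatorname{conf}(x,y)}\xi\right)\right]>2\varepsilon-\frac1{\xi r}\ge\varepsilon.$$
Fix a $J$ for which the expectation over $x$ and $y$ exceeds $\varepsilon$. The values of $(x_J,y_J)$ partition the compatible pairs into at most $9^r$ rectangles. One of them, say $P\times Q$, satisfies
$$\frac{|P||Q|}{k^2}\left(1-\frac{\operatorname{conf}(P,Q)}\xi\right)\ge\varepsilon9^{-r}.$$
Thus $\operatorname{conf}(P,Q)<\xi$, and $|P|,|Q|\ge\varepsilon9^{-r}k\ge e^{-\xi N}\binom N\ell$ for large $N$. This contradicts Claim 1. $\square$

**Proof of Claim 1.** Suppose that $\operatorname{conf}(P,Q)\le\xi$. View a partial assignment as the set of literals that it makes true. For a literal $\lambda$, let $P_\lambda$ and $Q_\lambda$ be the fractions of $P$ and of $Q$ that contain it. Then
$$\sum_\lambda P_\lambda Q_{\neg\lambda}=N\operatorname{conf}(P,Q)\le\theta^3N.$$
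So at most $\theta N$ literals have both $P_\lambda\ge\theta$ and $Q_{\neg\lambda}\ge\theta$. Define
$$A=\{\lambda:P_\lambda\ge\theta,\ Q_{\neg\lambda}<\theta\},\qquad B=\{\lambda:Q_\lambda\ge\theta,\ P_{\neg\lambda}<\theta\}.$$
No literal of $A$ has its negation in $B$. On average, a member of $P$ has at most $2\theta N+\theta N$ literals outside $A$. So at least half of the members of $P$ have at most $6\theta N$ such literals. The same holds for $Q$ and $B$.

Give each partial assignment a product weight. An unassigned variable contributes $1-\rho$, a literal in $A$ contributes $\rho$, and any other literal contributes $\rho\theta$. Let $Z_A$ be the total weight of the legal partial assignments of all sizes, and define $Z_B$ in the same way. We bound $Z_AZ_B$ from both sides.

*Lower bound.* Since $\ell$ is a mode of the binomial distribution, $\binom N\ell\rho^\ell(1-\rho)^{N-\ell}\ge1/(N+1)$. Counting only the halves of $P$ and $Q$ found above gives
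$$Z_A,\ Z_B\ \ge\ \frac{e^{-\xi N}\,\theta^{6\theta N}}{2(N+1)}.\tag{4}$$

*Upper bound.* Let $a_i$ and $b_i$ be the numbers of literals of variable $i$ in $A$ and in $B$. Then $a_i+b_i\le2$. Call $i$ *settled* if $a_i=b_i=1$, in which case both sets contain the same literal of $i$.

Extend the literals of the settled variables to a full assignment. It falsifies at least $\gamma N$ clauses with disjoint sets of variables. Partition the variables into blocks, with one block for each of these clauses and a singleton for every other variable.

Dropping all other clauses can only increase $Z_A$ and $Z_B$. The product $Z_AZ_B$ then factors over the blocks. Temporarily replace the weight $\rho\theta$ by $\rho t$, so that each block's factor is a polynomial in $t$ with non-negative coefficients. At $t=0$, the following bounds hold.

- An unconstrained variable has factor $(1-\rho+\rho a_i)(1-\rho+\rho b_i)$. This is 1 if the variable is settled, and at most $1-\rho^2$ otherwise.
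- A clause block with an unsettled variable therefore has factor at most $1-\rho^2\le1-\rho^3$.
- In a clause block whose variables are all settled, the falsifying pattern consists of literals of $A$. It has weight at least $\rho^3$ and is excluded, so the factor is again at most $1-\rho^3$.

At $t=1$, every factor is at most $(1+\rho)^6<12$. Moving from $t=0$ to $t=\theta$ thus adds at most $12\theta$ to each factor. There are at most $N$ blocks, so
$$Z_AZ_B\le\exp(-\gamma\rho^3N+12\theta N).$$
Together with (4), this gives $\gamma\rho^3\le2\theta^3+12\theta+12\theta\ln(1/\theta)+o(1)$. For large $N$, this contradicts the choice of $\theta$. $\square$

## Appendix C

For non-empty sets of features $B$ and $C$, let $\langle B,C\rangle$ be the average of $d$ over $B\times C$, including any pairs of equal elements. We write $\langle o,B\rangle$ for $\langle\{o\},B\rangle$. For $a,a'\in[0,1]$, define
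$$G(a,a')=\frac{a+a'-aa'}{1-aa'/4},\qquad K(a,a')=a+a'-G(a,a').$$
We have $\partial G/\partial a=\bigl(\frac{1-a'/2}{1-aa'/4}\bigr)^2\in[0,1]$. So $K$ is non-decreasing and 1-Lipschitz in each argument. Also, $K(a,a)=2a^2/(2+a)$.

The next lemma strengthens the triangle inequality. Its second part shows that the improvement survives averaging over the middle point, although $G$ is not concave.

**Lemma 3.** *The following hold on a balanced dataset.*

*(i) For all features $x,o,o'$, we have $d(o,o')\le G(d(x,o),d(x,o'))$.*

*(ii) For all non-empty $B$ and $C$, with $o$ and $o'$ independent and uniform in $C$,*
$$\langle C,C\rangle\le2\langle B,C\rangle-\mathbb E\,K(\langle o,B\rangle,\langle o',B\rangle).$$

*Proof.* Let $H$ be the common entropy, and put $u(x,o)=H/H(x,o)=1-d(x,o)/2\in[1/2,1]$. Fix $o$ and $o'$, and let $y=H/(H+H(o,o'))$. Then $d(o,o')=\varphi(y)$, where $\varphi(y)=4-2/(1-y)$ is concave and decreasing on $[0,1)$.

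Submodularity and monotonicity of entropy give $H(o,o')+H(x)\le H(x,o)+H(x,o')$. Equivalently,
$$y\,\bigl(u(x,o)+u(x,o')\bigr)\ge u(x,o)\,u(x,o').$$
For $x$ uniform in $B$, let $\bar u_o=1-\langle o,B\rangle/2$ be the mean of $u(x,o)$, and let $\Gamma(o,o')$ be the covariance of $u(x,o)$ and $u(x,o')$. Averaging the last inequality over $x$ gives
$$y\ge y_0+\frac{\Gamma(o,o')}{\bar u_o+\bar u_{o'}},\qquad\text{where }y_0=\frac{\bar u_o\bar u_{o'}}{\bar u_o+\bar u_{o'}}\le\frac12.$$
Substitution shows that $\varphi(y_0)=G(\langle o,B\rangle,\langle o',B\rangle)$. Bounding $\varphi$ by its tangent at $y_0$, we get
$$d(o,o')\le G(\langle o,B\rangle,\langle o',B\rangle)-\frac{2\,\Gamma(o,o')}{(\bar u_o+\bar u_{o'})(1-y_0)^2}.\tag{5}$$
For $B=\{x\}$ we have $\Gamma=0$, which proves (i).

For (ii), consider matrices indexed by $(o,o')\in C\times C$. The covariance matrix $\Gamma$ is positive semidefinite. So is
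$$\frac1{\bar u_o+\bar u_{o'}}=\int_0^\infty e^{-t\bar u_o}e^{-t\bar u_{o'}}\,dt.$$
By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite. This applies in turn to $y_0$, to $(1-y_0)^{-2}=\sum_{j\ge0}(j+1)y_0^j$, and to the last fraction in (5). The average of that fraction over $C\times C$ is therefore non-negative. Averaging (5) proves (ii). $\square$

**Proof of Theorem 3.** Let $B=S\setminus O$ and $C=O\setminus S$, and put $\beta=|B|/k=|C|/k$. Both parts are immediate if $S=O$, so assume that $\beta>0$. For $x\in S$ and $o\notin S$,
$$D(S-x+o)-D(S)=k\langle o,S\rangle-k\langle x,S\rangle-d(o,x).$$
Since $d\le1$, the stopping rule gives
$$g(S-x+o)-g(S)+k\langle o,S\rangle-k\langle x,S\rangle\le2.\tag{6}$$

*(a)* Let $s=\langle S,S\rangle\le\operatorname{avg}(S)$. Since $\sigma\le2/3$ on $[0,1]$, we may assume that $s\le2/3$. Put $w=\langle B,B\rangle$ and $a_o=\langle o,B\rangle$.

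The uniform measure on $O$ is the uniform measure on $S$ plus $\beta$ times the difference of the uniform measures on $C$ and $B$. Expanding and then using Lemma 3(ii), we get
$$\begin{aligned}\langle O,O\rangle-s&=2\beta\bigl(\langle C,S\rangle-\langle B,S\rangle\bigr)+\beta^2\bigl(\langle C,C\rangle-2\langle B,C\rangle+w\bigr)\\&\le2\beta\bigl(\langle C,S\rangle-\langle B,S\rangle\bigr)+\beta^2\bigl(w-\mathbb E\,K(a_o,a_{o'})\bigr).\end{aligned}\tag{7}$$

For each $o\in C$, we bound $\langle o,S\rangle-\langle B,S\rangle$ in three ways.

- Averaging (6) over $x\in B$ gives the bound $2/k$.
- Averaging (6) over $x\in S$ and using $\langle B,S\rangle\ge\beta w$ gives the bound $s-\beta w+2/k$.
- For $z\in S\cap O$, the triangle inequality gives $d(o,z)-\langle z,B\rangle\le a_o$. This gives the bound $(1-\beta)a_o+\beta(a_o-w)=a_o-\beta w$.

Let $t=\min\{\beta w,s\}$ and $e_o=\max\{t-a_o,0\}$, and let $\bar e$ be the average of $e_o$ over $C$. The three bounds combine to
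$$\langle o,S\rangle-\langle B,S\rangle\le t-e_o-\beta w+2/k.$$
Since $K$ is non-decreasing and 1-Lipschitz in each argument, $K(a_o,a_{o'})\ge K(t,t)-e_o-e_{o'}$. Substituting both inequalities in (7) gives
$$\begin{aligned}\langle O,O\rangle-s&\le2\beta t-\beta^2w-\beta^2K(t,t)-2\beta(1-\beta)\bar e+4/k\\&\le\beta t-\beta^2K(t,t)+4/k,\end{aligned}$$
where the second line uses $\beta w\ge t$.

Because $t\le2/3$, we have $2K(t,t)\le t$. So the last expression is largest over $\beta\in[0,1]$ at $\beta=1$. Moreover, $t-K(t,t)=4t/(2+t)-t$ is increasing on $[0,2/3]$, and $t\le s$. Hence
$$\operatorname{avg}(O)-\frac1k\le\langle O,O\rangle\le\frac{4s}{2+s}+\frac4k.$$
The function $\sigma$ is increasing and 1-Lipschitz on $(-\infty,1]$, and $\sigma(4s/(2+s))=s$. Therefore $s\ge\sigma(\operatorname{avg}(O))-5/k$.

*(b)* By submodularity,
$$g(S-x+o)-g(S)\ge\bigl(g(S+o)-g(S)\bigr)-\bigl(g(S)-g(S-x)\bigr).$$
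The first differences sum over $o\in C$ to at least $g(O)-g(S)$. The second differences sum over $x\in B$ to at most $g(S)$. So summing (6) over a perfect matching between $B$ and $C$ gives
$$g(O)+k^2\langle O,S\rangle-2f(S)\le2k.\tag{8}$$

Fix $x\in S$, and write $a=d(x,o)$ and $a'=d(x,o')$. By Lemma 3(i),
$$d(o,o')\le a+a'-aa'+\tfrac14aa'\,d(o,o')\le a+a'-\tfrac34aa'.$$
Averaging over $O\times O$ gives $c_0\le2\langle x,O\rangle-\frac34\langle x,O\rangle^2$. Hence $\langle x,O\rangle\ge2c_0/(2+\sqrt{4-3c_0})$ for every $x\in S$. Substituting this in (8) and using $k^2c_0=2D(O)$ proves (b). $\square$

**Proof of Theorem 4.** We may assume that $c>0$. Let $O$ be a set of $k$ features with pairwise distances at least $c$, and let $b=\psi^{-1}(c)$. Let $t$ be the smallest occurring distance that is at least $\sigma(c)$. It exists because $c\ge\sigma(c)$. It suffices to show that the scan with threshold $t$ keeps at least $k$ features.

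If $o\in O$ is kept, charge it to itself. Otherwise, charge it to an earlier kept feature at distance less than $t$. In both cases, $o$ is charged to a kept feature $x$ with $H(x)\le H(o)$ and $d(x,o)<\sigma(c)$. By (1), $v(x,o)<b/2$, so
$$V(x,o)<\tfrac b2\bigl(H(x)+H(o)\bigr)\le bH(o).$$
If distinct $o,o'\in O$ were charged to the same $x$, the triangle inequality would give $V(o,o')<b\,(H(o)+H(o'))$. This means that $d(o,o')<c$, a contradiction. So the charging is injective, and at least $k$ features are kept. $\square$
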